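\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\blacksquare$\par\medskip}

\title{Limiting distributions of the regression depth median\\ under heavy-tailed designs and irregular errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known limit theorems for the regression depth median give the rate $\sqrt n$ and a limit that maximizes a concave max-min criterion. They rest on a first-order expansion which fails when the covariates have no mean, or when the error density vanishes, jumps or is unbounded at the median.

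This article obtains the rate and the limiting distribution without that expansion, in every dimension. Suppose the error distribution function leaves $1/2$ like $|t|^\gamma$ and the design has power tails of index $\alpha>0$. The intercept converges at rate $n^{1/(2\gamma)}$. The slopes converge at rate $n^{1/(2\gamma)}$, $(\sqrt n\log n)^{1/\gamma}$ or $n^{1/(2\alpha)}$, according as $\alpha>\gamma$, $\alpha=\gamma$ or $\alpha<\gamma$. Light-tailed and heteroscedastic models are included.

The limiting problem is in general not convex. We prove that it has almost surely one solution, which also closes a gap in the classical case. For designs with finite support this uniqueness can fail, and the estimator is shown to converge to a solution selected by an independent Brownian term.

\medskip
\noindent\textbf{AMS 2020 Classification:} Primary 62G20; Secondary 62J05, 62G35, 60G15.

\noindent\textbf{Key words and phrases:} regression depth, depth induced median, limiting distribution, infinite mean, argmax uniqueness.
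\end{abstract}

\section{Introduction}

A notion of depth ranks the candidate values of a parameter from central to outlying, and its deepest value plays the role of a median. The standard example in location is the halfspace depth of Tukey (1975). Rousseeuw and Hubert (1999) (RH99) introduced its analogue, regression depth (RD), for the model
\begin{equation}\label{model}
y=w'\beta^*+e,\qquad w=(1,x')'\in\R^p,\qquad x\in\R^d,\quad d=p-1\ge1,
\end{equation}
in which $e$ has conditional median zero. We write $\beta_n^*$ for the deepest fit to $n$ independent observations.

The limiting distribution of $\beta^*_n$ was studied by He and Portnoy (1998) for $p=2$, and by Bai and He (1999) (BH99) and Zuo (2020) (Z20) for general $p$. Theorem 5.1 of Z20 assumes second moments (its condition A0), a first-order expansion in $\beta$ (A1, A3), symmetry (A2) and linear decay of the depth (C2$'$). It states that
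\begin{equation}\label{classical}
\sqrt n(\beta_n^*-\beta^*)\xrightarrow{d}\arg\max_{\theta}\ \inf_{|v|=1}\{G(v)+g(v)'\theta\},
\end{equation}
with $G$ Gaussian and $g$ deterministic. Nolan (1999), Mass\'e (2002) and Minsker and Shen (2024) work with a limit of the same form in location. Gao (2020) gives non-asymptotic error bounds in regression.

Three questions remain. (i) Z20 points out that $\beta_n^*$ is consistent for a Cauchy design, but (\ref{classical}) does not apply there. What are the rate and the limit? (ii) What happens when the error has no positive, finite, continuous density at zero? This is known for the sample median (Smirnov, 1952) and for $L_1$ regression (Knight, 1998), whose criteria are convex. (iii) Is the maximizer in (\ref{classical}) unique? Z20 remarks that BH99 leave two hypotheses of their uniqueness lemma unverified. Lemma 5.4 of Z20 in turn deduces uniqueness from $r\le p$ linear equations in $p$ unknowns, without showing that $r=p$.

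Theorem 5.1 below answers these questions for a broad class of continuous designs. Let $|P(e\le t)-1/2|$ be of order $|t|^\gamma$ near zero, so that $\gamma=1$ in the usual case, and let $\alpha$ be the tail index of $x$. The rates are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & light tails, or $\alpha>\gamma$ & $\alpha=\gamma$ & $\alpha<\gamma$\\ \hline
intercept & $n^{1/(2\gamma)}$ & $n^{1/(2\gamma)}$ & $n^{1/(2\gamma)}$\\
slopes & $n^{1/(2\gamma)}$ & $(\sqrt n\log n)^{1/\gamma}$ & $n^{1/(2\alpha)}$
\end{tabular}
\end{center}
In every case the limit is the almost surely unique best uniform approximation to a Gaussian process from an explicit, generally nonlinear, family. Formula (\ref{classical}) belongs to the first column with $\gamma=1$. We know of no earlier limit law for $\beta_n^*$ in the other cases, although heavy-tailed regressors are known to speed up $M$-estimators (Davis, Knight and Liu, 1992). Theorem 5.2 treats designs with finite support, where the maximizer in (\ref{classical}) need not be unique.

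Section 2 writes the depth as a minimum distance criterion. Section 3 gives the assumptions and identifies the drift of that criterion. Section 4 establishes the rates, and Section 5 the limiting distributions. The Appendix states the standard results that are used, labelled P1--P7.

\section{Regression depth and its induced median}

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants whose values may change. Put
\[
\ph_v(x)=\sgn(v'w),\qquad H(t,x)=2P(e\le t\mid x)-1 .
\]
We always assume that $H(\cdot,x)$ is continuous and $H(0,x)=0$. Vectors $v\in\R^p$ are split as $v=(v_0,\bar v)$ with $\bar v\in\R^d$.

\hd{Definition 2.1} Following RH99, in the form given in Lemma 2.1 of Z20, let
\[
\mathrm{RD}(\beta;P_n)=\inf_{v\in\Sp^{p-1}}P_n\big((y-w'\beta)\,v'w\ge0\big).
\]
Let $\cD_n$ be the set of its maximizers. The median $\beta_n^*$ is any measurable point of the closed convex hull of $\cD_n$, for instance the average of the maximizers.

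\medskip
By regression equivariance we take $\beta^*=0$ in all proofs. The next lemma places $\beta_n^*$ among the minimum distance estimators considered by Pollard (1980). A similar sign representation is used in BH99.

\hd{Lemma 2.1} Suppose that the law of $x$ charges no hyperplane, or has finite support. Let
\[
Q_n(\beta)=\sup_{v:\,P(v'w=0)=0}\Big|n^{-1/2}\sum_{i=1}^n\sgn(y_i-w_i'\beta)\,\ph_v(x_i)\Big| .
\]
Almost surely, $\big|\sqrt n\,(1-2\mathrm{RD}(\beta;P_n))-Q_n(\beta)\big|\le2p/\sqrt n$ for all $\beta$. In particular, every point of $\cD_n$ minimizes $Q_n$ up to $4p/\sqrt n$.

\hd{Proof:} Any $p+1$ of the $w_i$ are linearly dependent, and the errors are conditionally independent and continuous. So almost surely no $\beta$ has more than $p$ zero residuals. If no hyperplane is charged, at most $p-1$ of the $v'w_i$ vanish. If the support is finite, a small perturbation of $v$ removes all such zeros without increasing the probability in Definition 2.1. Now use $2\I(t\ge0)=1+\sgn t+\I(t=0)$ and $\ph_{-v}=-\ph_v$. \pend

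\section{Preliminary results}

We impose one condition on the errors and one on the design.

\hd{E:} There are $\gamma>0$ and positive functions $K,c_+,c_-$ such that $|H(t,x)|\le K(x)|t|^\gamma$ for all $t$, and $H(\pm t,x)/t^\gamma\to\pm c_\pm(x)$ as $t\downarrow0$.

\hd{D:} $x$ has a density $q$. There is an open connected set $\Omega$ of probability one on whose compact subsets $q,c_+,c_-$ are bounded away from zero.

\medskip
Write $\rho(t,x)=c_+(x)t_+^\gamma-c_-(x)t_-^\gamma$. We call $\gamma=1$, $c_+=c_-$ the \emph{linear case}; then $c_\pm(x)=2f(0\mid x)$, with $f(0\mid x)$ the conditional error density at zero. Let $\cC$ be the open set of $v\in\Sp^{p-1}$ whose hyperplane $\{x:v'w=0\}$ meets $\Omega$. For $v\notin\cC$, $\ph_v$ is almost surely constant. For the tails we assume one of the following.

\hd{T1:} $E[K|w|^\gamma]<\infty$ and, uniformly for $v$ in each compact subset of $\cC$,
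\begin{equation}\label{strip}
E\big[(1+K(x)|w|^\gamma)\,\I(|v'w|\le r|w|)\big]\le Cr,\qquad r>0 .
\end{equation}
Outside the linear case, also $E[K^2|w|^{2\gamma}]<\infty$.

\hd{T2:} $e$ is independent of $x$ and $\Omega=\R^d$. For some $\alpha>0$, $q(x)\le C(1+|x|)^{-d-\alpha}$ and $r^{d+\alpha}q(r\omega)\to q_0(\omega)$ as $r\to\infty$ for each $\omega\in\Sp^{d-1}$, where $\inf q_0>0$.

\medskip
Under T2, $K$ and $c_\pm$ are constants, and we drop $x$ from $H$ and $\rho$.

\hd{Remarks 3.1}

(I) Suppose $q(x)\le C(1+|x|)^{-d-\alpha}$ and $0\le\nu<\alpha$. Then $E[|w|^\nu\I(|v'w|\le r|w|)]\le Cr$, uniformly for $|\bar v|$ bounded below. Indeed, write $x=(t,z)$ with the $z$-axis along $\bar v$. For small $r$ the event confines $z$ to an interval of length $Cr(1+|t|)$, and $(1+|t|)^{1+\nu-d-\alpha}$ is integrable on $\R^{d-1}$. Hence T2 gives (\ref{strip}) if $\alpha>\gamma$, and for every $\alpha$ it gives (\ref{strip}) without the term $K|w|^\gamma$.

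(II) If $e$ is independent of $x$ and satisfies E, then every log-concave design density satisfies D and T1. The multivariate $t$ design with any $\alpha>0$ degrees of freedom satisfies D and T2. \pend

We speak of \emph{regime I} under T1, or under T2 with $\alpha>\gamma$, and of \emph{regime II} under T2 with $\alpha\le\gamma$. Let $A_n=\mathrm{diag}(\ep_n,\delta_n,\dots,\delta_n)$, where
\[
\ep_n=n^{-1/(2\gamma)},\qquad
\delta_n=\begin{cases}\ep_n&\text{in regime I},\\
\big(\sqrt n\,\log n/(2\gamma)\big)^{-1/\gamma}&\text{in regime II with }\alpha=\gamma,\\
n^{-1/(2\alpha)}&\text{in regime II with }\alpha<\gamma.\end{cases}
\]
In regime II put $\kappa_\pm=c_\pm$ if $\alpha=\gamma$, and $\kappa_\pm=\int_0^\infty|H(\pm r)|r^{-\alpha-1}dr$ if $\alpha<\gamma$. For $s\in\R^d$ define
\[
h_s(\omega)=q_0(\omega)\big\{\kappa_+(s'\omega)_+^\alpha-\kappa_-(s'\omega)_-^\alpha\big\},\qquad
\Gamma(s,u)=\int_{\Sp^{d-1}}h_s(\omega)\sgn(u'\omega)\,d\omega .
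\]
Here $d\omega$ is surface measure, or counting measure if $d=1$. Note that $|\Gamma(s,u)|\le\|h_s\|_1=\Gamma(s,s)$. For $\theta=(a,s)\in\R\times\R^d$ and $v\in\cC$, the \emph{drift} is
\begin{equation}\label{drift}
m_\theta(v)=\begin{cases}E[\rho(w'\theta,x)\ph_v(x)]&\text{in regime I},\\
\rho(a)\,E\ph_v(x)+\Gamma(s,\bar v)&\text{in regime II}.\end{cases}
\end{equation}
It is odd in $v$. From here through the proof of Theorem 5.1, we assume E, D and one of T1, T2.

\hd{Lemma 3.1} Let $\theta_n=(a_n,s_n)\to\theta=(a,s)$ and $\psi_n(x)=\sqrt n\,H(w'A_n\theta_n,x)$.

(i) In regime I, $\psi_n\to\rho(w'\theta,x)$ in $L^1(P)$.

(ii) In regime II, $\mu_n:=\psi_n-\rho(a)$ tends to zero uniformly on bounded sets, and $E|\mu_n|\to\|h_s\|_1$. If $v_n\to v\in\cC$, then $E[\mu_n\ph_{v_n}]\to\Gamma(s,\bar v)$.

\hd{Proof:} Part (i) is dominated convergence. In (ii), the first claim follows from $\delta_n/\ep_n\to0$. We also have
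\begin{equation}\label{mubound}
|\mu_n(x)|\le C\big(1+\sqrt n\min\{1,(\delta_n|x|)^\gamma\}\big).
\end{equation}
Choose $L_n\to\infty$ so slowly that $\sup_{|x|\le L_n}|\mu_n|\to0$ and $L_n\le(\log n)^{2/\gamma}$. Put $q_r(\omega)=r^{d+\alpha}q(r\omega)\le C$. We claim that
\begin{equation}\label{radial}
\int_{L_n}^\infty\mu_n(r\omega)\,q_r(\omega)\,r^{-\alpha-1}dr\to h_s(\omega),
\end{equation}
and that the same holds with $|\mu_n|$ and $|h_s|$. By (\ref{mubound}) these integrals are bounded in $n$ and $\omega$. Replacing $\mu_n$ by $\psi_n$ changes them by $O(L_n^{-\alpha})$.

Let $\alpha<\gamma$, so that $\sqrt n\delta_n^\alpha=1$. By (\ref{mubound}), the range $r<t_0/\delta_n$ contributes $O(L_n^{-\alpha}+t_0^{\gamma-\alpha})$. After the substitution $t=\delta_nr$, the remaining range converges to $q_0(\omega)\int_{t_0}^\infty H(ts'\omega)t^{-\alpha-1}dt$. Let $t_0\downarrow0$.

Let $\alpha=\gamma$, so that $\sqrt n\delta_n^\gamma\log(1/\delta_n)\to1$. Put $J_n=[(\log n)^{2/\gamma},(\delta_n\log n)^{-1}]$. By (\ref{mubound}), the range outside $J_n$ contributes $O(L_n^{-\gamma}+\log\log n/\log n)$. Uniformly on $J_n$ we have $\delta_nr\to0$ and $\ep_n/(\delta_nr)\to0$, so $\psi_n(r\omega)=\sqrt n(\delta_nr)^\gamma\{\rho(s'\omega)+o(1)\}$. Since $\int_{J_n}dr/r\sim\log(1/\delta_n)$, (\ref{radial}) follows.

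Both computations apply to the absolute values as well. Finally, if $\bar v'\omega\ne0$, then $\ph_{v_n}(r\omega)=\sgn(\bar v'\omega)$ for all $r\ge L_n$ once $n$ is large. Integrate over $\omega$. \pend

\hd{Lemma 3.2} The drift has the following properties.

\textbf{M1:} Each $m_\theta$ is bounded on $\cC$ and Lipschitz on compact subsets of $\cC$. The map $\theta\mapsto m_\theta$ is continuous in the supremum norm and in each of these Lipschitz seminorms.

\textbf{M2:} Let $\theta\ne\tilde\theta$, $\Delta=m_\theta-m_{\tilde\theta}$, $v\in\cC$ and $\Delta(v)=0$. There is $c>0$ such that, for every small $r>0$, some $u\in\cC$ with $|u-v|\le r$ has $|\Delta(u)|\ge cr$.

\hd{Proof:} For unit vectors, $\{\ph_u\ne\ph_v\}\subset\{|v'w|\le|u-v||w|\}$. Also $|\rho(w'\theta,x)-\rho(w'\tilde\theta,x)|\le o(1)K|w|^\gamma$ as $\tilde\theta\to\theta$, uniformly in $x$. With (\ref{strip}) and Remark 3.1(I), this gives M1 for the expectations in (\ref{drift}). For $\Gamma$, note that $s\mapsto h_s$ is continuous in the supremum norm, and that two hemispheres with poles $u,\tilde u$ differ by a set of measure $O(|u-\tilde u|)$.

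For M2 in regime I, put $\zeta=\theta-\tilde\theta$ and $k(x)=\rho(w'\theta,x)-\rho(w'\tilde\theta,x)$. Then $k$ has the sign of $\zeta'w$. If $v$ were parallel to $\zeta$, we would have $|\Delta(v)|=E|k|>0$. So the hyperplane of $v$ contains a point of $\Omega$ at which $\zeta'w\ne0$. Near this point $|k|q$ is bounded below, and therefore
\[
\Delta(v+t\zeta)-\Delta(v)=2E\big[|k|\,\I(\ph_{v+t\zeta}\ne\ph_v)\big]\ge ct\qquad\text{for small }t>0 .
\]
Normalizing $v+t\zeta$ does not change $\Delta$, so M2 follows.

In regime II with $a\ne\tilde a$, increase $v_0$. This leaves $\Gamma$ unchanged and increases $E\ph_v$ at a linear rate. If $a=\tilde a$, repeat the regime I argument on $\Sp^{d-1}$, with $k=h_s-h_{\tilde s}$ and $\zeta=s-\tilde s$. (For $d=1$, $\bar v$ is parallel to $\zeta$, so $\Delta(v)=0$ cannot occur in this last case.) \pend

\section{Consistency}

No separation condition such as C2$'$ of Z20 has to be assumed, because the monotonicity of $H$ supplies one.

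\hd{Theorem 4.1} $\sup_{\beta\in\cD_n}|A_n^{-1}(\beta-\beta^*)|=O_p(1)$.

\hd{Proof:} Let $E_n=\sqrt n(P_n-P)$. By P1, $Z_n=\sup_{\beta,v}|E_n[\sgn(y-w'\beta)\ph_v]|=O_p(1)$. The mean of $\sgn(y-w'\beta)\ph_v$ is $-E[H(w'\beta,x)\ph_v]$. Taking $v=\beta/|\beta|$ gives
\[
Q_n(\beta)\ge\sqrt n\,E|H(w'\beta,x)|-Z_n,\qquad\text{while}\qquad Q_n(0)\le Z_n .
\]
Put $\Phi_n(\theta)=\sqrt nE|H(w'A_n\theta,x)|$. By Lemma 2.1, $\Phi_n\le2Z_n+4p/\sqrt n$ on $A_n^{-1}\cD_n$.

By Lemma 3.1, $\Phi_n$ converges locally uniformly to $\Phi(\theta)=E|\rho(w'\theta,x)|$ in regime I, and to $\Phi(\theta)=|\rho(a)|+\|h_s\|_1$ in regime II. By homogeneity, $\Phi(\theta)\to\infty$ as $|\theta|\to\infty$. Since $\Phi_n$ is nondecreasing along rays from the origin, $\inf_{|\theta|\ge L}\Phi_n\to\inf_{|\theta|=L}\Phi$, which is arbitrarily large for large $L$. \pend

\section{Limiting distribution}

Let $W$ be white noise on the design space. That is, $W$ is the centered Gaussian process on $L^2(P)$ with $EW(f)W(g)=\langle f,g\rangle=E[f(x)g(x)]$. We write $W(J)=W(\I_J)$ for a set $J$, and take the version in P1, for which $v\mapsto W(\ph_v)$ is continuous.

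\hd{Theorem 5.1} Let $p\ge2$. Assume E, D and one of T1, T2. Then almost surely
\[
N(\theta)=\sup_{v\in\cC}\big|W(\ph_v)-m_\theta(v)\big|
\]
has exactly one minimizer $\hat\theta$ in $\R^p$, and
\[
A_n^{-1}(\beta_n^*-\beta^*)\xrightarrow{d}\hat\theta .
\]

\hd{Proof:} We show (A) that the criterion converges to $N$, (B) that $N$ has a unique minimizer, and (C) that the theorem follows.

\hd{(A) Convergence of the criterion.} We have $E\{\sgn(e-w'\beta)-\sgn e\}^2=2E|H(w'\beta,x)|\to0$ as $\beta\to0$. By P1, uniformly for $\theta$ in compact sets,
\[
Q_n(A_n\theta)=\sup_{|v|=1}\big|W_n(v)-\sqrt nE[H(w'A_n\theta,x)\ph_v]\big|+o_p(1),
\]
where $W_n(v)=E_n[\sgn(e)\ph_v]$ converges weakly to $W(\ph_v)$. By P5 we may treat $W_n$ as a deterministic sequence converging uniformly to a path of $W$. It then suffices to show that the supremum at $\theta_n\to\theta$ tends to $N(\theta)$.

In regime I this is Lemma 3.1(i), because the constants $\pm1$ are $L^2$ limits of functions $\ph_v$ with $v\in\cC$. In regime II, Lemma 3.1(ii) at fixed $v\in\cC$ gives the lower bound. For the upper bound, take a convergent sequence of near maximizers $v_n$. If its limit is in $\cC$, Lemma 3.1(ii) applies again. Otherwise $\ph_{v_n}\to\pm1$, and the upper limit is at most
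\begin{equation}\label{pole}
|W(1)-\rho(a)|+\|h_s\|_1 .
\end{equation}
This is at most $N(\theta)$, as one sees by letting $v\to(1,0)$ with $\bar v$ a multiple of $s$ of suitable sign (or arbitrary, if $s=0$). Hence $Q_n(A_n\,\cdot)$ converges weakly to $N$, uniformly on compact sets.

By M1, $N$ is continuous. Also $\sup_v|m_\theta(v)|=\Phi(\theta)$, so $N\ge\Phi-\sup_v|W(\ph_v)|$. Thus $N$ has a minimizer.

\hd{(B) Uniqueness.} We first reduce $N$ near its minimizers to a maximum over finitely many random hyperplanes. We then show that two minimizers would force one of these hyperplanes into a porous set, and that this has probability zero.

Single out one coordinate $z$ of $x$, and call the others $t\in\R^{d-1}$. For $b\in\R^d$ let $\ell_b(t)=(1,t')b$ and $\ph_b=\sgn(z-\ell_b(t))$. The parameter $b$ is a smooth chart for $v$, and we write $m_\theta(b)$ accordingly. A \emph{window} is a pair $(U,R)$, where $U\subset\R^d$ is a closed rational cube, $R=I\times(z_-,z_+)$ is an open rational box with closure in $\Omega$, and
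\[
z_-<\ell_b(t)<z_+\qquad\text{for all }b\in U,\ t\in\bar I .
\]
Windows $(U_i,R_i)$ are \emph{separated} if no hyperplane of $U_j$ meets $R_i$ when $j\ne i$. Finitely many distinct hyperplanes meeting $\Omega$ are interior points of arbitrarily small separated windows. To see this, build $R_i$ around a point of $\Omega$ that lies on the $i$th hyperplane only.

Fix a window, and let $T_r(b)=\{|z-\ell_b(t)|\le r|(1,t)|\}$. For $u,b\in U$ and $r>0$,
\begin{gather}
\{\ph_u\ne\ph_b\}\subset T_{|u-b|}(b),\qquad P(T_r(b))\le Cr,\label{upper}\\
P\big(x\in R,\ |z-\ell_b(t)|\le r,\ \ph_u\ne\ph_b\big)\ge c\int_I\min\{|\ell_{u-b}(t)|,r\}\,dt\ge c_1\min\{|u-b|,r\}.\label{lower}
\end{gather}
The upper bound comes from (\ref{strip}) or Remark 3.1(I), and the lower bound from D. In particular, the metric $\Pi(u,b)=P(\ph_u\ne\ph_b)$ is comparable to $|u-b|$ on $U$.

Call $b$ an \emph{$L$-peak} of $W$ on $U$ if $W(\ph_u)\le W(\ph_b)+L\Pi(u,b)$ for all $u\in U$. Let $\cM(\theta)$ be the set of hyperplanes meeting $\Omega$ at which $|W(\ph_v)-m_\theta(v)|=N(\theta)$.

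\hd{Lemma 5.1} Almost surely, for every window and every $L$, both $W$ and $-W$ have finitely many $L$-peaks. On this event the following hold for every $\theta$.

(i) $N(\theta)>0$, and every point of $\cM(\theta)$ is isolated.

(ii) Suppose $b$ is the only point of $\cM(\theta)$ in $U$, and let $\sigma$ be the sign of $W(\ph_b)-m_\theta(b)$. Then $b$ is the unique maximizer on $U$ of $\sigma\{W(\ph_u)-m_\vartheta(u)\}$ for all $\vartheta$ near $\theta$.

\hd{Proof:} First replace $U$ by a finite subset $U_m$. Since $2\Pi(u,b)=1-\langle\ph_u,\ph_b\rangle$, a point $b\in U_m$ is an $L$-peak on $U_m$ exactly when it maximizes $u\mapsto W(\ph_u)+\frac L2\langle\ph_b,\ph_u\rangle$. Ties have probability zero. By P3, the expected number of peaks is therefore
\[
\sum_{b\in U_m}E\Big[\I\big(b\text{ maximizes }W(\ph_\cdot)\text{ on }U_m\big)\,e^{\frac L2W(\ph_b)-\frac{L^2}8}\Big]\le E\exp\Big\{\frac L2\sup_{u\in U}W(\ph_u)\Big\}.
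\]
The right side is finite by P1 and P2, and does not depend on $m$.

Let $U_m$ increase to a dense subset of $U$. Given an $L$-peak $b$ on $U$, let $b_m$ maximize $W(\ph_u)-(L+1)\Pi(u,b)$ over $U_m$. By the triangle inequality, $b_m$ is an $(L+1)$-peak on $U_m$. The maximum is at least $W(\ph_b)-o(1)$ by density, and at most $W(\ph_b)-\Pi(b_m,b)$ because $b$ is a peak. So $b_m\to b$. The number of $L$-peaks on $U$ is thus at most the lower limit of the number of $(L+1)$-peaks on $U_m$. By Fatou's lemma it is almost surely finite. There are countably many windows, and integer $L$ suffice.

By M1, for $\vartheta$ in a bounded set, all maximizers on $U$ of $\sigma\{W(\ph_u)-m_\vartheta(u)\}$ are $L$-peaks of $\sigma W$ for one $L$. They therefore lie in one finite set. This gives (i), since $N(\theta)=0$ would make every point a maximizer. Continuity in $\vartheta$ gives (ii). \pend

\hd{Lemma 5.2} Assume T2, or T1 with $E[K^2|w|^{2\gamma}]<\infty$. Almost surely, for every $\theta$, the supremum of $|W(\ph_v)-m_\theta(v)|$ outside some compact subset of $\cC$ is less than $N(\theta)$. Consequently $\cM(\theta)$ is finite and nonempty.

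\hd{Proof:} As $v$ leaves the compact subsets of $\cC$, $\ph_v$ approaches $\pm1$ in $L^2$. In regime I the criterion then tends to $|\pi|$, where $\pi=W(1)-E\rho(w'\theta,x)$. In regime II its upper limit is (\ref{pole}), and we put $\pi=W(1)-\rho(a)$. We must find a larger value. For a halfspace $J=\{u'x>t\}$ with $|u|=1$ and $0<P(J)<1$, the function $\ph_v=1-2\I_J$ gives
\begin{equation}\label{flip}
W(\ph_v)-m_\theta(v)=\pi-2W(J)+\begin{cases}2E[\rho(w'\theta,x)\I_J]&\text{in regime I},\\ 2\rho(a)P(J)+\Gamma(s,u)&\text{in regime II}.\end{cases}
\end{equation}

Under T1 fix $u$. Then $W(J)$ is a Brownian motion run on the clock $P(J)$. As $P(J)\downarrow0$, it infinitely often exceeds $\sqrt{P(J)}$ and infinitely often falls below $-\sqrt{P(J)}$. By the Cauchy--Schwarz inequality, the last term of (\ref{flip}) is $o(\sqrt{P(J)})$ for every $\theta$. This settles T1.

Under T2 we claim that, for each sign $\sigma$, almost surely infinitely many integers $t$ satisfy
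\begin{equation}\label{alldir}
\sigma W(\{u'x>t\})\le-t^{-\alpha/2}\quad\text{for all }u\in\Sp^{d-1}.
\end{equation}
The functions $f_u=t^{\alpha/2}\I(u'x>t)$ have the envelope $f=t^{\alpha/2}\I(|x|>t)$, and $\|f\|_2\le C$. By P1, $\sup_u|W(f_u)|\le C_1$ with probability at least $1/2$. By T2 and Fatou's lemma, $\inf_u\langle f,f_u\rangle\ge c$ for large $t$. The noise shifted by $-\sigma(C_1+1)f/c$ therefore satisfies (\ref{alldir}) with probability at least $1/2$. By P3, the probability of (\ref{alldir}) is bounded away from zero. The event depends only on the noise in $\{|x|>t\}$, so Kolmogorov's zero-one law proves the claim.

Choose $\sigma$ with $\sigma\pi=|\pi|$, and take $u=\sigma s/|s|$, or any $u$ if $s=0$. Multiply (\ref{flip}) by $\sigma$ and let $t$ be large and satisfy (\ref{alldir}). The noise term contributes at least $2t^{-\alpha/2}$. In regime I the last term is nonnegative if $s\ne0$, and is $O(t^{-\alpha})$ if $s=0$. In regime II it is $\|h_s\|_1+O(t^{-\alpha})$. This gives the strict inequality. Finiteness of $\cM(\theta)$ follows from compactness and Lemma 5.1(i). \pend

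A set $\cA\subset U$ is \emph{porous at} $b\in\cA$ if there is $c>0$ such that, for every small $r$, some $u\in U$ has $|u-b|\le r$ and $\dist(u,\cA)\ge cr$. It is enough to test dyadic $r$ and rational $u$, so the events below are measurable.

\hd{Lemma 5.3} Fix a window $(U,R)$, a sign $\sigma$ and $\vartheta\in\R^p$. Let $V$ be the maximizer on $U$ of $X(u)=\sigma\{W(\ph_u)-m_\vartheta(u)\}$, which is almost surely unique by P4. Let $\cA$ be a random closed subset of $U$ that is measurable with respect to $\{W(f):f=0\text{ on }R\}$. Then
\[
P(V\in\cA\text{ and }\cA\text{ is porous at }V)=0 .
\]

\hd{Proof:} By symmetry take $\sigma=1$. It suffices to treat a fixed porosity constant $c\le1$. Let $r_j=2^{-j}$, and let $\cN_j$ be a maximal $cr_j/4$-separated subset of $U$. For $b\in\cN_j$ put
\[
k_{j,b}=r_j^{-1/2}\,\ph_b\,\I\big(x\in R,\ |z-\ell_b(t)|\le r_j\big).
\]
By (\ref{upper}) and (\ref{lower}),
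\begin{equation}\label{push}
\|k_{j,b}\|_2\le C,\qquad\langle k_{j,b},\ph_b-\ph_u\rangle\ge2c_1r_j^{-1/2}\min\{|u-b|,r_j\}\quad(u\in U).
\end{equation}

\emph{Step 1: the noise is moderate near $V$ at infinitely many scales.} For $v\in U$ let
\[
Z_j(v)=r_j^{-1/2}\sup_{u\in U,\,|u-v|\le3r_j}|W(\ph_u-\ph_v)|+\max_{b\in\cN_j,\,|b-v|\le3r_j}|W(k_{j,b})| .
\]
Since $\|\ph_u-\ph_{\tilde u}\|_2^2\le C|u-\tilde u|$, Dudley's bound in P1 shows that the first term has bounded mean. The maximum has a bounded number of terms. So $EZ_j(v)\le C$.

The sum $\sum_{J<j\le2J}Z_j(v)$ is a supremum of variables $W(\sum_jf_j)$ with $|f_j|\le3r_j^{-1/2}\I_{T_{4r_j}(v)}$. By (\ref{upper}) their variances are at most $C\sum_{i,j}2^{-|i-j|/2}\le CJ$. By P2, the sum exceeds $(C+\lambda)J$ with probability at most $\exp(-\lambda^2J/(2C))$. An $r_{2J}$-net of $U$ has at most $C4^{dJ}$ points. Take $\lambda$ large and apply the Borel--Cantelli lemma. Almost surely, for all large $J$, every point $v$ of this net has some $j\in(J,2J]$ with $Z_j(v)\le C+\lambda$.

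Apply this to the net point nearest to $V$, and recall that $m_\vartheta$ is Lipschitz. We obtain a constant $M$ with the following property. Almost surely, for infinitely many $j$, the event
\[
G_{j,b}=\Big\{\max_UX-X(b)\le M\sqrt{r_j},\ \ W(k_{j,b})\le M\Big\}
\]
occurs for all $b\in\cN_j$ within $2r_j$ of $V$.

\emph{Step 2: a bounded shift moves the maximizer.} Fix $\tau>4M/(cc_1)$. By (\ref{push}), on $G_{j,b}$ every maximizer of $X(u)+\tau\langle k_{j,b},\ph_u\rangle$ satisfies $|u-b|<cr_j/8$. The shift is supported in $R$, so it does not affect the event
\[
O_{j,b}=\{cr_j/2\le\dist(b,\cA)\le2r_j\}.
\]
By P3,
\[
P\big(O_{j,b},\ |V-b|<cr_j/8\big)\ge e^{-\tau M-\tau^2C^2/2}\,P(O_{j,b}\cap G_{j,b}).
\]
For fixed $j$ the events on the left are disjoint, and each implies $cr_j/4\le\dist(V,\cA)\le3r_j$. This last condition can hold for only a bounded number of $j$. Hence $\sum_j\sum_{b\in\cN_j}P(O_{j,b}\cap G_{j,b})<\infty$, and almost surely only finitely many of the events $O_{j,b}\cap G_{j,b}$ occur.

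Suppose now that $V\in\cA$ and that $\cA$ is porous at $V$ with constant $c$. For every large $j$, $O_{j,b}$ then occurs for some $b\in\cN_j$ within $2r_j$ of $V$. By Step 1, infinitely many of the events $O_{j,b}\cap G_{j,b}$ occur. This has probability zero. \pend

\hd{Lemma 5.4} Almost surely, $N$ has only one minimizer.

\hd{Proof:} \emph{Step 1: a null event.} A \emph{configuration} consists of separated windows $(U_i,R_i)$, signs $\sigma_i$ and rational vectors $\vartheta_i$, for $i\le k$, together with two closed rational balls $\Theta,\tilde\Theta\subset\R^p$. There are countably many configurations. Fix one. Let $V_i$ maximize $\sigma_i\{W(\ph_u)-m_{\vartheta_i}(u)\}$ on $U_i$, and put $Y_i=W(\ph_{V_i})$. For $\mathbf y\in\R^k$ and $\mathbf b\in\prod_iU_i$ define
\[
F(\mathbf y,\mathbf b)=\min_{\vartheta\in\Theta}\max_{i\le k}|y_i-m_\vartheta(b_i)|,
\]
and define $\tilde F$ in the same way from $\tilde\Theta$. Both functions are Lipschitz. Call $(\mathbf y,\mathbf b)$ \emph{exceptional} if $F=\tilde F$ there and at least one of the following holds:
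\begin{itemize}
\item[(a)] $F(\cdot,\mathbf b)$ and $\tilde F(\cdot,\mathbf b)$ are not both differentiable at $\mathbf y$ with the same gradient;
\item[(b)] for some $i$, the zero set of $F-\tilde F$, as a function of $b_i$ alone, is porous at $b_i$.
\end{itemize}
We claim that $(\mathbf Y,\mathbf V)$ is almost surely not exceptional.

Choose boxes $R_i^+,R_i^-\subset R_i$ lying respectively above and below all hyperplanes of $U_i$. Put $f_i=\frac12\{\I_{R_i^+}/P(R_i^+)-\I_{R_i^-}/P(R_i^-)\}$. By separation, $\langle f_i,\ph_u\rangle=\I(i=j)$ for $u\in U_j$. Projection onto the span of the $f_i$ gives $W=W^\circ+\sum_i\xi_i\langle f_i,\cdot\rangle$, where $\xi$ is a nondegenerate normal vector independent of $W^\circ$. On $U_i$ the second term is the constant $\xi_i$. So $\mathbf V$ is a function of $W^\circ$, and $\mathbf Y$ has a conditional Lebesgue density given $\mathbf V$.

It therefore suffices to show that the exceptional set is null for the product of Lebesgue measure and the law of $\mathbf V$. For fixed $\mathbf b$, case (a) is Lebesgue null. This follows from Rademacher's theorem and the fact that the gradient of a Lipschitz function vanishes almost everywhere on its zero set. For fixed $\mathbf y$, case (b) has probability zero by Lemma 5.3. Indeed, for $j\ne i$, $V_j$ is determined by the variables $W(\ph_u-\ph_{\tilde u})$ with $u,\tilde u\in U_j$, and these differences vanish on $R_i$. Fubini's theorem proves the claim.

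\emph{Step 2: two minimizers give an exceptional configuration.} Assume the hypothesis of Lemma 5.2, and work on the events of Lemmas 5.1 and 5.2. Suppose $\theta\ne\tilde\theta$ both minimize $N$, with value $N_0>0$. Put the finitely many hyperplanes $b_1,\dots,b_k$ of $\cM(\theta)\cup\cM(\tilde\theta)$ in the interiors of separated windows. By Lemma 5.1(ii), $b_i=V_i$ for suitable $\sigma_i$ and rational $\vartheta_i$.

By M1 and Lemma 5.2, for $\vartheta$ near $\theta$ the supremum defining $N(\vartheta)$ is attained near $\cM(\theta)$, and likewise for $\tilde\theta$. Lemma 5.1(ii) then gives
\begin{equation}\label{finite}
N(\vartheta)=\max_{i\le k}|Y_i-m_\vartheta(V_i)|\qquad\text{for $\vartheta$ near $\theta$ or near $\tilde\theta$}.
\end{equation}
Let $\Delta=m_\theta-m_{\tilde\theta}$. Let $c_0>0$ be a constant that is valid in M2, in the window coordinates, at every $V_i$ with $\Delta(V_i)=0$. Put $\eta=c_0/(4k)$. Choose $\Theta\ni\theta$ so small that, for $\vartheta\in\Theta$, (\ref{finite}) holds and $m_\vartheta-m_\theta$ is $\eta$-Lipschitz on each $U_i$. Choose $\tilde\Theta\ni\tilde\theta$ in the same way. Then $F=\tilde F=N_0$ at $(\mathbf Y,\mathbf V)$.

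Suppose (a) fails, and let $\lambda$ be the common gradient. The convex function $\mathbf y\mapsto\max_i|y_i-m_\theta(V_i)|$ majorizes $F(\cdot,\mathbf V)$ and equals it at $\mathbf Y$. So $\lambda$ is one of its subgradients there. Since $N_0>0$, this means that $\sum_i|\lambda_i|=1$, and that $Y_i-m_\theta(V_i)=N_0\sgn\lambda_i$ whenever $\lambda_i\ne0$. The same holds for $\tilde\theta$. Pick $i$ with $|\lambda_i|\ge1/k$. Then $\Delta(V_i)=0$.

Now replace $V_i$ by $u$, where $|u-V_i|\le r$. Up to an error $\eta r$, this has the same effect on $F$ as subtracting $m_\theta(u)-m_\theta(V_i)=O(r)$ from $Y_i$. The corresponding statement holds for $\tilde F$. At the new point, therefore,
\[
\big|F-\tilde F+\lambda_i\Delta(u)\big|\le2\eta r+o(r).
\]
By M2, for every small $r$ some such $u$ has $|F-\tilde F|\ge c_0r/(4k)$. Since $F-\tilde F$ is Lipschitz, (b) holds. Thus $(\mathbf Y,\mathbf V)$ is exceptional, which by Step 1 has probability zero.

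\emph{Step 3: the linear case with only a first moment.} This is the one case not covered by Lemma 5.2. Here $m_\theta(v)=\theta'\dot m(v)$, with $\dot m(v)=E[c_+w\ph_v]$ continuous on the whole sphere, and $N$ is convex.

Suppose there are two minimizers, and let $\theta$ be their midpoint. Consider the $v$ that maximize $W(\ph_v)-m_\theta(v)$. Their vectors $\dot m(v)$ are orthogonal to the difference of the two minimizers, and have zero in their convex hull. By Carath\'eodory's theorem, $\sum_{i\le k}\lambda_i\dot m(v_i)=0$ for some $k\le p$, some $\lambda_i>0$ and distinct maximizing functions $\ph_{v_i}$. No two of these are opposite, since $N(\theta)>0$. As $\dot m(v)\ne0$ when $\ph_v$ is constant, one of the $v_i$, say $v_1$, belongs to $\cC$. So $\dot m(v_1)$ lies in the proper subspace $\mathcal E$ spanned by the other $\dot m(v_i)$.

By Lemma 5.1, the hyperplanes of those $v_i$ that lie in $\cC$ are the $V_i$ of some configuration. For a fixed configuration, with or without a constant function adjoined, $\cA=\{u\in U_1:\dot m(u)\in\mathcal E\}$ is determined by the noise outside $R_1$. Take $\zeta\ne0$ orthogonal to $\mathcal E$. Then $m_\zeta=m_\zeta-m_0$ vanishes on $\cA$, so M1 and M2 show that $\cA$ is porous at $V_1$. By Lemma 5.3 this has probability zero. \pend

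\hd{(C) Conclusion.} This is the usual argmax argument. By Theorem 4.1, there is a closed ball that contains $A_n^{-1}\cD_n$, for all large $n$, and $\hat\theta$, each with probability as close to one as desired. By (A) and P5, we may suppose that $Q_n(A_n\,\cdot)\to N$ uniformly on this ball. When the ball contains $\hat\theta$, (B) shows that the set of $4p/\sqrt n$-minimizers in the ball shrinks to $\hat\theta$. So does its closed convex hull. Lemma 2.1 and the portmanteau theorem complete the proof of Theorem 5.1. \pend

\hd{Remarks 5.1}

(I) In the linear case of regime I, $-N/2$ is the criterion in (\ref{classical}), with $G(v)=W(\ph_v)/2$ and $g(v)=-E[f(0\mid x)w\ph_v]$. So (\ref{classical}) holds, with a unique maximizer, under D, (\ref{strip}) and $E[K|w|]<\infty$. No moment of $y$ is needed. The case $\alpha=1$ shows that the first moment of $x$ cannot be dropped.

(II) Conditions D and (\ref{strip}) are not implied by the assumptions of Z20. In regime I they serve only to prove uniqueness. If E holds, $E[K|w|^\gamma]<\infty$ and no hyperplane is charged, then Theorem 4.1, (A) and (C) remain valid with the supremum taken over $\Sp^{p-1}$. The conclusion then holds whenever $N$ has almost surely a unique minimizer. We retain the linear conditional median, which corresponds to A2 of Z20.

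(III) The rates are exact. In regime I every $m_\theta$ lies in the support of the process $W(\ph_\cdot)$, and $\sup|m_\vartheta-m_\theta|=E|\rho(w'\vartheta,x)-\rho(w'\theta,x)|$. So $\hat\theta$ has full support. In regime II write $\hat\theta=(\hat a,\hat s)$. Shifting the noise by a constant adds that constant to $\rho(\hat a)$, so $\hat a$ has no atom. Next take $u$ with $E\ph_u=0$. The path $v\mapsto\langle\ph_u,\ph_v\rangle$ lies in the support. For this path $N(a,0)\ge1$ for every $a$, whereas $N(0,t\bar u)<1$ for small $t>0$. Hence $P(\hat s\ne0)>0$.

(IV) Comparing two local value functions through their derivatives in a Gaussian coordinate is the strategy of Cox (2020). It does not suffice here, because the derivatives may agree; Lemma 5.3 handles that case. Cattaneo, Cox, Jansson and Nagasawa (2025) prove continuity of the law of a Gaussian argmax in a different setting, also using the Cameron--Martin space. In Lemma 5.1, the change of measure is of the kind used by Dieker and Yakir (2014), and the penalization is that of Ekeland (1974). \pend

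\hd{Example 5.1} Let $p=2$ in regime II. Write $W(\{x\le t\})=B(u)$, where $u=P(x\le t)$ and $B$ is standard Brownian motion. Then
\[
N(a,s)=\sup_{0\le u\le1}\big|B(1)-2B(u)-\rho(a)(1-2u)-\Gamma(s,1)\big| .
\]
Let $l_0+l_1u$ be the best uniform approximation of $B$ on $[0,1]$ by a line. It follows that $\rho(\hat a)=l_1$ and $\Gamma(\hat s,1)=B(1)-l_1-2l_0$. The law of this pair depends on neither the design nor the errors. For standard Cauchy $x$, and an error density $f$ that is positive and continuous at zero, the intercept and the slope satisfy
\[
2f(0)\Big(\sqrt n\,(\beta^*_{n0}-\beta_0^*),\ \frac{\sqrt n\log n}{\pi}\,(\beta^*_{n1}-\beta_1^*)\Big)\xrightarrow{d}\big(l_1,\ B(1)-l_1-2l_0\big).
\]
\pend

We turn to designs with finite support, which condition A2 of Z20 excludes.

\hd{F:} $x$ takes the values $x_{(1)},\dots,x_{(m)}$ with probabilities $\pi_j>0$, and the corresponding $w_{(j)}$ span $\R^p$. Moreover $H(t,x_{(j)})=2f_jt+o(|t|^{3/2})$ as $t\to0$, with $f_j>0$.

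\medskip
Let $\cS\subset\{-1,1\}^m$ be the set of vectors $(\sgn v'w_{(j)})_j$ that have no zero entry, and put $\|a\|_\cS=\max_{\phi\in\cS}\phi'a$. Let $\Psi$ be the matrix with rows $2\pi_jf_jw_{(j)}'$, and let $\xi\sim N(0,\mathrm{diag}(\pi_j))$. The analogue of (\ref{classical}) is the polytope
\[
S=\arg\min_\theta\|\xi-\Psi\theta\|_\cS .
\]
By linear programming duality, $\min_\theta\|a-\Psi\theta\|_\cS=\max_{\phi\in\Lambda}\phi'a$, where $\Lambda=\{\phi\in\mathrm{conv}\,\cS:\Psi'\phi=0\}$. For $a=\xi$ the maximum is almost surely attained at a single vertex $\hat\phi$ of $\Lambda$. Let $B_1,\dots,B_m$ be two-sided Brownian motions with $\mathrm{Var}\,B_j(t)=4\pi_jf_j|t|$, independent of each other and of $\xi$. Put $\mathbf B(\theta)=(B_j(w_{(j)}'\theta))_j$.

\hd{Theorem 5.2} Under F, the function $\hat\phi'\mathbf B(\theta)$ has almost surely a unique minimizer over $S$, and $\sqrt n(\beta_n^*-\beta^*)$ converges to it in distribution.

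\hd{Proof:} For uniqueness we condition on $\xi$ and use P4. Let $\zeta\ne0$ be the difference of two points of $S$. We must show that $\hat\phi_j\,w_{(j)}'\zeta\ne0$ for some $j$. Suppose not, and put $\chi_j=\sgn(w_{(j)}'\zeta)$. Replacing $v$ by $v\pm L\zeta$ with $L$ large, we see that a member of $\cS$ stays in $\cS$ when its entries on $\{j:\chi_j\ne0\}$ are overwritten by those of $\pm\chi$. By averaging, $\hat\phi\pm\chi\in\mathrm{conv}\,\cS$. For $\theta\in S$, the vector $\hat\phi$ attains $\|\xi-\Psi\theta\|_\cS$, so $\chi'(\xi-\Psi\theta)=0$. Hence $0=\chi'\Psi\zeta=\sum_j2\pi_jf_j|w_{(j)}'\zeta|$, a contradiction.

The proof of Theorem 4.1, with $v$ a generic vector close to $\beta/|\beta|$, shows that $\sqrt n\cD_n$ is bounded in probability. Let $\eta_n=n^{-1/4}$ and $\xi_{nj}=E_n[\sgn(e)\I(x=x_{(j)})]$. By F,
\[
Q_n(\theta/\sqrt n)=\|\xi_n-\Psi\theta+\eta_n\mathbf B_n(\theta)\|_\cS,
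\]
where, locally uniformly in $\theta$,
\[
B_{nj}(\theta)=n^{1/4}E_n\big[\{\sgn(e-w_{(j)}'\theta/\sqrt n)-\sgn e\}\I(x=x_{(j)})\big]+o(1).
\]
This is the local process behind the remainder term of Kiefer (1967). On compact sets of $\theta$, its envelopes are bounded by $2n^{1/4}$ and have bounded second moments. Its covariances converge uniformly to those of $\mathbf B$, and its covariances with $\xi_n$ are $O(\eta_n)$. By P7, $(\xi_n,\mathbf B_n)$ converges weakly to $(\xi,\mathbf B)$. As in (C), we may assume uniform convergence on a ball that has $S$ in its interior.

Let $\theta_n\to\theta_\infty$ be $o(\eta_n)$-minimizers in this ball. Then $\theta_\infty\in S$. Since $\Psi'\hat\phi=0$,
\[
Q_n(\theta_n/\sqrt n)\ge\hat\phi'\xi_n+\eta_n\{\hat\phi'\mathbf B(\theta_\infty)+o(1)\}.
\]
Fix $\theta\in S$ and put $a_n=\xi_n+\eta_n\mathbf B(\theta)$. Since $a_n\to\xi$, the vertex $\hat\phi$ also maximizes $\phi'a_n$ over $\Lambda$ for large $n$. The linear system $\|a_n-\Psi\vartheta\|_\cS\le\hat\phi'a_n$ is then feasible, and $\theta$ violates it by $o(1)$. By P6 it has solutions $\vartheta_n\to\theta$. Therefore
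\[
Q_n(\vartheta_n/\sqrt n)\le\hat\phi'\xi_n+\eta_n\{\hat\phi'\mathbf B(\theta)+o(1)\}.
\]
Comparing the two bounds shows that $\theta_\infty$ minimizes $\hat\phi'\mathbf B$ over $S$. So the set of $o(\eta_n)$-minimizers, and its closed convex hull, shrink to that point. Lemma 2.1 finishes the proof. \pend

\hd{Example 5.2} Take the $2\times2$ design $x\in\{-1,1\}^2$ with probabilities $(3,3,3,1)/10$ and equal $f_j$. Let $\chi_j$ now be the product of the two coordinates of $x_{(j)}$. Then $\cS$ contains all sign vectors except $\pm\chi$, and $\sum_j\chi_jw_{(j)}=0$. As $\theta$ varies, the vector with entries $b_j=\chi_j(\xi-\Psi\theta)_j$ ranges over the hyperplane
\[
\tfrac13(b_1+b_2+b_3)+b_4=Z:=\tfrac13(\chi_1\xi_1+\chi_2\xi_2+\chi_3\xi_3)+\chi_4\xi_4 .
\]
The criterion is the maximum of $\epsilon'b$ over nonconstant sign vectors $\epsilon$. Average the three vectors $\epsilon$ whose only negative entry is among the first three. This shows that the criterion is at least $|Z|$, with equality only if $b=(\tau,\tau,\tau,Z-\tau)$. The other constraints then read $|4\tau-Z|\le|Z|$ and $|2\tau-Z|\le|Z|$. So $S$ is almost surely the nondegenerate segment $0\le2\tau/Z\le1$.

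Along this segment $\hat\phi'\mathbf B$ has the increments of a Brownian motion. In the limit, therefore, $2\tau/Z$ has the arcsine law and is independent of $\xi$. In particular, uniqueness in (\ref{classical}) does not follow from concavity and Gaussianity alone. \pend

\hd{Remark 5.2} The two theorems do not cover designs that mix discrete and continuous covariates. Nor does T2 cover tails that concentrate on a few directions, as those of two or more independent Cauchy covariates do.

\section*{Appendix: Empirical and Gaussian process tools}

VW96 stands for van der Vaart and Wellner (1996). Weak convergence is understood in the outer sense of that book.

\hd{P1} [VW96, Corollary 2.2.8, Theorems 2.5.2 and 2.6.7] For a class $\mathcal F\subset L^2(P)$ with covering numbers $\mathsf N(\ep)$, Dudley's bound states that $E\sup_{f,g\in\mathcal F}|W(f-g)|\le C\int_0^\infty\sqrt{\log\mathsf N(\ep)}\,d\ep$. If $\mathcal F$ is a VC class with envelope $F\in L^2(P)$, then $W$ has an $L^2$-continuous version on $\mathcal F$, and $E\sup_{\mathcal F}|W|\le C\|F\|_2$ with $C$ depending only on the VC index. Bounded, suitably measurable VC classes are Donsker, and hence asymptotically equicontinuous. This applies to products of two signs of affine functions.

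\hd{P2} [VW96, Proposition A.2.1] If $Z$ is the supremum of a bounded separable centered Gaussian process with variances at most $\sigma^2$, then $P(Z>EZ+t)\le\exp(-t^2/(2\sigma^2))$ for $t>0$.

\hd{P3} [Cameron--Martin formula; Bogachev, 1998, Corollary 2.4.3] For $k\in L^2(P)$ let $W^k=W+\langle k,\cdot\rangle$. For every event $\mathcal B$,
\[
P(W^k\in\mathcal B)=E\big[\I(W\in\mathcal B)e^{W(k)-\|k\|_2^2/2}\big],\qquad
P(W\in\mathcal B)=E\big[\I(W^k\in\mathcal B)e^{-W(k)-\|k\|_2^2/2}\big].
\]
By the Cauchy--Schwarz inequality, $P(W\in\mathcal B)\ge P(W^k\in\mathcal B)^2e^{-\|k\|_2^2}$.

\hd{P4} [Kim and Pollard, 1990, Lemma 2.6] A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, has almost surely a unique maximizer.

\hd{P5} [VW96, Theorems 1.10.4 and 1.11.1] If $X_n$ converges weakly to a separable limit $X$, there is an almost surely convergent representation. Suppose also that $g_n(x_n)\to g(x)$ whenever $x_n\to x$ and $x$ lies in a set carrying $X$. Then $g_n(X_n)$ converges weakly to $g(X)$.

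\hd{P6} [Hoffman, 1952] For each matrix $M$ there is $C$ such that $\dist(\theta,\{\vartheta:M\vartheta\le b\})\le C|(M\theta-b)_+|$ whenever the set is nonempty.

\hd{P7} [VW96, Theorem 2.11.22] Let $\{f_{n,t}\}$ be suitably measurable VC classes of bounded index, with $t$ in a compact metric space. Suppose their envelopes satisfy $PF_n^2=O(1)$ and $\sup F_n=o(\sqrt n)$. Suppose also that $P(f_{n,s_n}-f_{n,t_n})^2\to0$ whenever $\dist(s_n,t_n)\to0$, and that the covariances converge. Then $E_nf_{n,t}$ converges weakly, in the supremum norm, to the centered Gaussian process with the limiting covariance.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, Z.-D. and He, X. (1999). Asymptotic distributions of the maximal depth estimators for regression and multivariate location. \emph{Ann. Statist.} 27, 1616--1637.
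\item Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Cattaneo, M. D., Cox, G. F., Jansson, M. and Nagasawa, K. (2025). Continuity of the distribution function of the argmax of a Gaussian process. arXiv:2501.13265.
\item Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. \emph{Ann. Statist.} 48, 584--606.
\item Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 145--180.
\item Dieker, A. B. and Yakir, B. (2014). On asymptotic constants in the theory of extremes for Gaussian processes. \emph{Bernoulli} 20, 1600--1619.
\item Ekeland, I. (1974). On the variational principle. \emph{J. Math. Anal. Appl.} 47, 324--353.
\item Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 1139--1170.
\item He, X. and Portnoy, S. (1998). Asymptotics of the deepest line. In \emph{Applied Statistical Science III}. Nova Science.
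\item Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 263--265.
\item Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38, 1323--1342.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 755--770.
\item Mass\'e, J.-C. (2002). Asymptotics for the Tukey median. \emph{J. Multivariate Anal.} 81, 286--300.
\item Minsker, S. and Shen, Y. (2024). Improved performance guarantees for Tukey's median. arXiv:2410.00219.
\item Nolan, D. (1999). On min-max majority and deepest points. \emph{Statist. Probab. Lett.} 43, 325--333.
\item Pollard, D. (1980). The minimum distance method of testing. \emph{Metrika} 27, 43--70.
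\item Rousseeuw, P. J. and Hubert, M. (1999). Regression depth (with discussion). \emph{J. Amer. Statist. Assoc.} 94, 388--433.
\item Smirnov, N. V. (1952). Limit distributions for the terms of a variational series. \emph{Amer. Math. Soc. Transl.} 67.
\item Tukey, J. W. (1975). Mathematics and the picturing of data. \emph{Proc. Internat. Congress Math. (Vancouver, 1974)} 2, 523--531.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Zuo, Y. (2020). Large sample properties of the regression depth induced median. arXiv:1809.09896 (first version 2018).
\end{list}}

\end{document}
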